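\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\noindent{\LARGE\bf Parametric Guidance without Loss:\\[1mm] Dominating the GCV-Tuned Penalized Spline}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
{\it A good parametric guide lowers the risk of a smoother, and a poor one can raise it. We show that the second possibility can be eliminated when the smoother is a penalized spline tuned by generalized cross-validation (GCV). Under normal errors, we construct a semiparametric estimator whose risk is strictly smaller than that of the spline for every regression function and every value of the unknown variance, once the sample size exceeds a threshold that depends on neither. Under mild conditions on the function, the same estimator matches the best guided spline up to a logarithmic term, and it is asymptotically equivalent to least squares when a candidate model is correct. The penalty may have any order. For the usual second-order penalty, no such estimator exists if the smoothing parameter is fixed. The gain comes from the tuning itself, which gives the residual field a curl of constant sign. This also yields closed-form improvements on GCV-tuned smoothing splines and ridge regression.}
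\end{abstract}

{\small{\bf Keywords} Admissibility; Generalized cross-validation; Model selection; Parametric guide; Penalized spline; Semiparametric regression}

\section{Introduction}

A nonparametric smoother needs few assumptions but converges slowly. A parametric fit converges quickly, provided its model is right. Guided smoothing combines the two by fitting a parametric model and then smoothing the residuals.

This idea was developed for kernel methods by Hjort and Glad (1995), Glad (1998) and Fan et al.\ (2009). Yoshida and Naito (2012) carried it over to penalized splines. Following them, we write NPSE for the fully nonparametric penalized spline estimator and SPSE for its guided, semiparametric version. They derived the asymptotic bias of the SPSE, which can be smaller or larger than that of the NPSE. They then proposed criteria for finding a guide that makes it smaller, and tested these by simulation. The question behind their criteria is whether the data can choose a guide so that the result is \emph{never} worse than the NPSE, and much better when a good guide is available.

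Existing guarantees stop short of this. Aggregation of affine estimators matches the best candidate up to a positive remainder (Leung and Barron (2006), Dalalyan and Salmon (2012), Bellec (2018)), and Baraud et al.\ (2014) treated selection with unknown variance. Li and Zhang (2026) and Zhou (2026) studied black-box guides, with guarantees up to constant factors or a validation cost. Matsuno and Naito (2026) gave nonasymptotic error bounds for a stagewise correction of a guide. Exact domination is known when the competitor is the unsmoothed data vector (Li and Hwang (1984), George (1986)). For a smoother there is an obstruction: with a second-order penalty and a fixed positive smoothing parameter, the NPSE is admissible (Cohen (1966)).

In practice the smoothing parameter is chosen from the data, commonly by GCV (Craven and Wahba (1979)), which is asymptotically optimal (Li (1986)). We show that the obstruction then disappears. First, we find an explicit correction of the GCV estimator that reduces the residual sum of squares without increasing the degrees of freedom. Its gain is very small, but where it is needed it is only polynomially small in the sample size. Second, we use this gain to pay for all the mistakes of a test that decides when to switch to a guided fit.

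Section 2 defines the estimators. Section 3 gives the correction, and Section 4 gives the selection procedure and the main theorems. Examples and discussion follow in Sections 5 and 6. All proofs are in the Appendix.

\section{Penalized spline estimators}

Let $y_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$, with fixed $x_i\in[0,1]$. Put $y=(y_i)$ and $\theta=(f(x_i))$. The risk of an estimator is
$$R(\hat\theta)=E\|\hat\theta-\theta\|^2,$$
which is $n$ times its mean squared error over the design. Norms are Euclidean for vectors and spectral for matrices. The vector $\theta\in\mathbb R^n$ is unrestricted, the variance is unknown, and no replicates are needed.

Let $Z$ be the $n\times N$ matrix of $B$-splines of degree $p$ on equally spaced knots with $K$ intervals, so that $N=K+p$. We assume that $Z$ has full column rank. Let $Q_m=D_m^\top D_m$, where $D_m$ is the $m$th difference matrix. The smoother of Eilers and Marx (1996) is
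$$S_\lambda=Z(Z^\top Z+\lambda Q_m)^{-1}Z^\top .$$
The NPSE is $S_\lambda y$. For a guide $g=(f(x_i|\beta))$, the SPSE is
\begin{equation}\label{spse}
g+\Lambda S_\lambda\Lambda^{-1}(y-g),\qquad \Lambda=\diag(g)^\gamma,
\end{equation}
where $\gamma=0$ gives the additive and $\gamma=1$ the multiplicative correction.

The matrices $S_\lambda$ have a common orthonormal eigenbasis. They fix an $m$-dimensional subspace. On its complement, of dimension $d=n-m$, the eigenvalues of $I-S_\lambda$ are
\begin{equation}\label{ridge}
b_i(\lambda)=\frac{\lambda}{\lambda+\mu_i},\qquad \mu_i\ge0,\quad i=1,\dots,d.
\end{equation}
Here $n-N$ of the $\mu_i$ vanish. The others are the reciprocals of the positive eigenvalues of $(Z^\top Z)^{-1/2}Q_m(Z^\top Z)^{-1/2}$. Let $\xi_1,\dots,\xi_d$ be the corresponding coordinates of $y$. Up to a factor $n$, the GCV criterion is
$$G(\lambda)=\frac{\sum_i b_i^2\xi_i^2}{(\sum_i b_i)^2}.$$
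Functions of $\lambda$ are extended to $[0,\infty]$ by continuity. Let $\hat\lambda$ be any measurable minimizer of $G$ on $[0,\infty]$. The estimator to be improved is
$$\hat\theta_0=S_{\hat\lambda}\,y .$$

\section{Improvement of the GCV estimator}

Cohen (1966) proved that, for normal errors with known variance, a linear estimator is admissible if and only if its matrix is symmetric with eigenvalues in $[0,1]$, at most two of which equal one. Since the loss is strictly convex, this has the following consequence.

\begin{proposition}[Cohen (1966)]\label{cohen}
Let the errors be independent $N(0,\sigma^2)$, let $m\le2$, and fix $\lambda>0$. If $R(\hat\theta)\le R(S_\lambda y)$ for all $\theta$, then $\hat\theta=S_\lambda y$ almost everywhere.
\end{proposition}

We now turn to $\hat\theta_0$. The rest of this section uses only (\ref{ridge}), so it also covers smoothing splines, ridge regression and kernel ridge regression.

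Let $\mu_-$ and $\mu_+$ be the smallest and largest of the $\mu_i$. Let $P_\pm$ be the projections on their eigenspaces, $\nu_\pm=\tr P_\pm$, and $b_\pm=\lambda/(\lambda+\mu_\pm)$. Let $P$ be the projection on all $d$ eigenvectors. Define
$$\pi_\pm(\lambda)=\frac{b_\pm\|P_\pm y\|^2}{\sum_i b_i\xi_i^2},\qquad
\rho_\pm(\lambda)=\frac{b_\pm^2\|P_\pm y\|^2}{\sum_i b_i^2\xi_i^2},\qquad
\chi=\sum_{\mu_i>0}\frac{\mu_+}{\mu_i}.$$
Let $\lambda_*$ minimize $G$ over the two endpoints $\{0,\infty\}$, and put
\begin{gather*}
\phi=1-\left\{\frac{G(\hat\lambda)}{G(\lambda_*)}\right\}^{1/2},\\
V=\frac{\|P_-y\|^2\|P_+y\|^2}{\|Py\|^6}\,
\frac{\mu_+-\mu_-}{\mu_+^3}\sum_i(\mu_i-\mu_-)(\mu_+-\mu_i)\xi_i^2 .
\end{gather*}
Both lie in $[0,1]$. Set $\psi=\phi^{12}V$ and $\kappa=\chi^{-6}\phi^9V$, and let
\begin{align*}
\psi_\pm&=12\phi^{11}(1-\phi)V\{\rho_\pm(\lambda_*)-\rho_\pm(\hat\lambda)\}
+\left(2-\frac{6\|P_\pm y\|^2}{\|Py\|^2}\right)\psi,\\
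T_\pm&=\psi_\pm+(\nu_\pm-d\pi_\pm)\psi .
\end{align*}
With $\pi_\pm=\pi_\pm(\hat\lambda)$, the corrected estimator is
\begin{equation}\label{h}
\begin{gathered}
\hat\theta_1=\hat\theta_0+\frac{h(y)}{169d^2\chi^7},\\
h(y)=\{T_+(P_--\pi_-P)-T_-(P_+-\pi_+P)+\kappa\psi P\}\,y .
\end{gathered}
\end{equation}
Its gain is measured by
$$\Gamma(y)=\frac{\phi^{22}V^2\|Py\|^2}{169d^2\chi^{14}} .$$
On the null set where $P_-y=0$ or $P_+y=0$, we put $h=0$ and $\Gamma=0$.

\begin{theorem}\label{curl}
Suppose that the $\mu_i$ take at least three distinct values. Then, for every $y$,
\begin{equation}\label{rss}
\|y-\hat\theta_1\|^2\le\|y-\hat\theta_0\|^2-\Gamma(y),
\end{equation}
and $\Gamma>0$ on a nonempty open set. If the error vector has any spherically symmetric density with finite variance, then
$$R(\hat\theta_1)\le R(\hat\theta_0)-E\Gamma(y)\qquad\text{for all }\theta\in\mathbb R^n .$$
In particular, under normal errors with unknown variance, $R(\hat\theta_1)<R(\hat\theta_0)$ at every parameter value.
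\end{theorem}

\noindent{\bf Remark 1}\quad The first two terms of $h$ are orthogonal to the residual $y-\hat\theta_0$. Their divergence is a commutator of two first-order operators, and it is nonpositive. They therefore save degrees of freedom in the sense of Stein (1981). The third term spends this saving on moving the fit towards the data. The use of a commutator is modelled on the standard lower bound for magnetic Schr\"odinger operators (Avron et al.\ (1978)). The key fact here is that the sign is constant, even across the jumps of $\hat\lambda$ (Lemma \ref{sign}).
\medskip

\noindent{\bf Remark 2}\quad For known variance, admissible estimators are gradient fields (Brown (1971)), so inadmissibility alone is to be expected in that case. That argument gives neither an improved estimator nor the size of its gain. Section 4 needs both, simultaneously for all variances.

\section{Parametric model selection}

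We now bring in candidate models $f_j(x|\beta)$, $\beta\in B_j$, $j=1,\dots,J$, listed in order of preference. These models and the integers $p,m\ge1$ do not change with $n$.
\medskip

\noindent{\bf Assumptions}
\begin{enumerate}
\item $y=\theta+\sigma z$, where $z\sim N(0,I_n)$ and $\sigma>0$ is unknown.
\item $K/\log n\to\infty$ and $K=o(n^{1/2})$.
\item The condition number of $Z^\top Z$ is bounded.
\item Each $B_j$ is a compact subset of a Euclidean space. Each $f_j$ is bounded, and is Lipschitz in $\beta$ uniformly in $x$. The multiplicative correction is used only with guides satisfying $\inf_xf_j(x|\beta)\ge c_0$, for a fixed $c_0>0$.
\end{enumerate}
Assumption 3 holds, for example, for equally spaced designs, because the $B$-splines active on one knot interval are a rescaled fixed basis of the polynomials of degree $p$.

Now $\mu_-=0$ and $\nu:=\nu_-=n-N$. For a constant $C_*$, put
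$$\hat\sigma^2=\|P_-y\|^2/\nu,\qquad \tau=C_*\log n,\qquad \hat s=\hat\sigma\sqrt\tau .$$
Let $\mathcal A$ be the following class of affine maps $a(y)=Ay+a_0$.
\begin{itemize}
\item The constant maps $g=(f_j(x_i|\beta))$, $\beta\in B_j$, with index $\ind(a)=j$.
\item All NPSEs $S_\lambda y$ and all SPSEs (\ref{spse}), with index $J+1$. Here the model, $\beta$, $\gamma$ and $\lambda\in[0,\infty]$ are arbitrary.
\end{itemize}

The procedure has three steps. First, choose a measurable minimizer $\hat a$, with matrix $\hat A$, of
\begin{equation}\label{crit}
\|y-a(y)\|^2+2\hat\sigma^2\tr A+6\hat s^2\ind(a),\qquad a\in\mathcal A .
\end{equation}

Second, write $\hat\theta_1=My$, where $M$ is $S_{\hat\lambda}$ plus $(169d^2\chi^7)^{-1}$ times the matrix in braces in (\ref{h}). Give the selected fit the same trace as $M$:
$$\hat\theta_2=\hat a(y)+\frac{\tr M-\tr\hat A}{\nu}\,P_-y .$$

Third, let $P_\circ$ be the projection on the eigenvectors with $0<\mu_i\le\mu_+/2$, and define the cone
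$$\mathcal C=\left\{y:\ \|y\|\le n^{3/4}\hat\sigma,\quad \|(P-P_-)y\|\ge5\sqrt N\hat\sigma,\quad \|P_\circ y\|\ge2\hat s\right\}.$$
We set $\hat\theta=\hat\theta_2$ if $y\in\mathcal C$, $\hat\sigma\ge1/n$ and
\begin{equation}\label{test}
\|y-\hat\theta_2\|^2+2\hat s\|\hat\theta_2-\hat\theta_1\|+2\hat s^2\le\|y-\hat\theta_1\|^2 .
\end{equation}
Otherwise we set $\hat\theta=\hat\theta_1$.

\begin{theorem}\label{dom}
Under the Assumptions, for every sufficiently large $C_*$ there is $n_0$ such that, for all $n\ge n_0$,
$$R(\hat\theta)\le R(\hat\theta_0)-\tfrac12E\Gamma(y)<R(\hat\theta_0)\qquad\text{for all }\theta\in\mathbb R^n\text{ and all }\sigma>0 .$$
Neither $C_*$ nor $n_0$ depends on $\theta$ or $\sigma$.
\end{theorem}

Thus no guide does any harm. To describe the benefit of a good one, we impose the conditions
\begin{equation}\label{reg}
\sigma\ge\frac2n,\quad \|\theta\|\le\frac{\sigma n^{3/4}}2,\quad \|P_-\theta\|^2\le\frac{\sigma^2n}{N},\quad \|(P-P_-)\theta\|\ge\sigma n^{1/3}.
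\end{equation}

\begin{theorem}\label{oracle}
Under the Assumptions, for every sufficiently large $C_*$ there are $C$ and $n_0$ such that, for $n\ge n_0$ and all $(\theta,\sigma)$ satisfying (\ref{reg}),
$$R(\hat\theta)^{1/2}\le\Big\{E\min_{a\in\mathcal A}\|a(y)-\theta\|^2\Big\}^{1/2}+C\sigma\sqrt{\log n}.$$
\end{theorem}

When a model is correct, the logarithmic term disappears. Let $\hat g_j$ be the least squares fit in model $j$, with ties broken as in (\ref{crit}).

\begin{corollary}\label{eff}
In the setting of Theorem \ref{oracle}, suppose that $\theta$ belongs to model $j$. Suppose also that its distance from each earlier model, divided by $\sigma\sqrt{\log n}$, tends to infinity. Then
$$E\|\hat\theta-\hat g_j\|^2=o(\sigma^2),\qquad\text{whereas}\qquad \frac{R(\hat\theta_0)}{\sigma^2\log n}\to\infty .$$
If model $j$ is linear in $\beta$ and $B_j\subset\mathbb R^k$ is convex, then $R(\hat\theta)\le\{k+o(1)\}\sigma^2$.
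\end{corollary}

\noindent{\bf Remark 3}\quad Let $m\le p+1$, so that the unpenalized functions are the polynomials of degree less than $m$. Fix $\sigma$ and a Lipschitz $f$ whose mean squared distance from these polynomials over the design stays away from zero. Spline approximation gives $\|P_-\theta\|^2=O(n/K^2)$ (de Boor (2001)), so (\ref{reg}) holds for all large $n$.
\medskip

\noindent{\bf Remark 4}\quad The minimum in Theorem \ref{oracle} is inside the expectation. The bound therefore applies against every SPSE in $\mathcal A$, however its model, parameter, correction and smoothing parameter are chosen from the data. This includes choice of the model by AIC or by the criteria of Yoshida and Naito (2012).
\medskip

\noindent{\bf Remark 5}\quad Criterion (\ref{crit}) is a standard penalized $C_p$. Leaving a default estimate only when a confidence bound on the loss difference permits it is an idea of Trippe et al.\ (2021). Such a rule controls the probability of a bad switch, but it can still increase the risk. Two further devices give Theorem \ref{dom}. Equalizing the traces makes (\ref{test}) valid even when $\hat\sigma$ greatly overestimates $\sigma$. An isoperimetric argument then charges every bad switch to the gain $\Gamma$ at nearby data points.

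\section{Examples}

We take $x_i=i/n$, $m=2$, $p\in\{1,3\}$, $K=\lceil n^{1/3}\rceil$ and a fixed $\sigma$, with parameters in large boxes. The first two examples use the function and models of Examples 1 and 2 in Yoshida and Naito (2012).
\medskip

\noindent{\bf Example 1}\quad Let $f(x)=2+\sin(2\pi x)$. The candidates are the lines, the model $\beta_0+\beta_1\sin(2\pi x)$, and the cubics. By Corollary \ref{eff}, the mean squared error of $\hat\theta$ is at most $\{2+o(1)\}\sigma^2/n$, and $R(\hat\theta)/R(\hat\theta_0)\to0$.
\medskip

\noindent{\bf Example 2}\quad Keep the same $f$, but offer only polynomials of degrees one to six. Every model is now wrong. Theorem \ref{oracle} gives
$$R(\hat\theta)^{1/2}\le\min_{g,\lambda}\left\{\|(I-S_\lambda)(\theta-g)\|^2+\sigma^2\tr S_\lambda^2\right\}^{1/2}+C\sigma\sqrt{\log n}.$$
The first term is what one would obtain by subtracting the best guide in advance and then smoothing optimally.
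\medskip

\noindent{\bf Example 3}\quad With either list of models, let $f$ be discontinuous, or let it be chosen for each $n$ so as to mislead the selection. Theorem \ref{dom} still gives $R(\hat\theta)<R(\hat\theta_0)$.

\section{Discussion}

Relative to the GCV-tuned penalized spline, parametric guidance involves no trade-off in risk. For $m\le2$, Proposition \ref{cohen} shows that this depends on the smoothing parameter being estimated. The construction also depends on the criterion used. For the generalized maximum likelihood criterion of Wahba (1985), $\rho_\pm$ is replaced by $\pi_\pm$ and the commutator vanishes. We do not know whether Theorem \ref{dom} holds for that criterion.

The results have several limits. The number of knots is set in advance, whereas Yoshida and Naito (2012) also chose it by GCV in their simulations. Loss is measured at the design points, and Section 4 requires normal errors with constant variance. Finally, the correction (\ref{h}) is numerically negligible, and we have not optimized $C_*$ or $n_0$. Calibration for small samples remains to be done.

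\section*{Appendix}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the quantities in the Assumptions, and not on $C_*$. ``Large $n$'' may depend on $C_*$, but not on $(\theta,\sigma)$. We write $\Phi$ for the standard normal distribution function. Lemmas \ref{sign} and \ref{div} use only the hypothesis on the $\mu_i$ in Theorem \ref{curl}. The remaining lemmas are for Section 4.

\begin{lemma}\label{sign}
Fix $y$ with $P_\pm y\ne0$, and write $\lambda=e^t$. Let $\Delta$ denote the increment from $t_1$ to $t_2$, and put
$$H(t_1,t_2)=\Delta\pi_-\,\Delta\rho_+-\Delta\pi_+\,\Delta\rho_- .$$
\begin{enumerate}
\item[(a)] $H\ge0$.
\item[(b)] $\rho_-$ is strictly decreasing in $t$, and $\partial_t^2\log G\le3/2$.
\item[(c)] If $\phi>0$, then $b_+(\hat\lambda)\ge\phi/\chi$. Moreover, as $t_1,t_2\to\log\hat\lambda$, the ratio $H(t_1,t_2)/(t_1-t_2)^2$ tends to a limit that is at least $2\kappa$.
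\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t_1<t_2$, and let $b_i$ and $\tilde b_i$ be the values at these two points. There are positive numbers $X$ and $Y$, the same for both signs, such that
\begin{align*}
\Delta\pi_\pm&=X\|P_\pm y\|^2\sum_j\xi_j^2(\tilde b_\pm b_j-b_\pm\tilde b_j),\\
\Delta\rho_\pm&=Y\|P_\pm y\|^2\sum_j\xi_j^2(\tilde b_\pm b_j-b_\pm\tilde b_j)(\tilde b_\pm b_j+b_\pm\tilde b_j).
\end{align*}
The factor $\tilde b_\pm b_j-b_\pm\tilde b_j$ has the sign of $\mu_\pm-\mu_j$. Hence $\Delta\pi_-<0<\Delta\pi_+$, and $\Delta\rho_\pm/\Delta\pi_\pm$ is $Y/X$ times a weighted mean of the numbers $\tilde b_\pm b_j+b_\pm\tilde b_j$. For all $j$ and $l$,
$$\tilde b_-b_j+b_-\tilde b_j\ \ge\ \tilde b_-b_++b_-\tilde b_+\ \ge\ \tilde b_+b_l+b_+\tilde b_l .$$
Thus $\Delta\rho_-/\Delta\pi_-\ge\Delta\rho_+/\Delta\pi_+$. Multiplying by $\Delta\pi_-\Delta\pi_+<0$ gives (a).

(b) Let $\pi_i=b_i\xi_i^2/\sum_jb_j\xi_j^2$, and let $\bar b$ and $v$ be the mean and variance of the $b_i$ under these weights. Since $\partial_t\log b_i=1-b_i$,
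\begin{equation}\label{der}
\partial_t\pi_\pm=\pi_\pm(\bar b-b_\pm),\qquad
\partial_t\rho_\pm=\frac{2\pi_\pm b_\pm}{\bar b}\Big(\bar b+\frac v{\bar b}-b_\pm\Big).
\end{equation}
Here $\bar b+v/\bar b$ is the mean of the $b_i$ under weights proportional to $b_i^2\xi_i^2$. It is less than $b_-$, so $\rho_-$ is strictly decreasing.

For functions $g_i$, we have $(\log\sum e^{g_i})''=\mathrm{Var}(g')+E(g'')$ under weights proportional to $e^{g_i}$. Also $\partial_t^2\log b_i=-b_i(1-b_i)$. The numerator of $G$ therefore contributes at most $1$ to $\partial_t^2\log G$, and the denominator at most $1/2$.

(c) Since $\phi>0$, we have $0<\hat\lambda<\infty$. By (\ref{der}), the limit equals
$$\frac{2\pi_-\pi_+}{\bar b}(b_--b_+)\{(b_--\bar b)(\bar b-b_+)-v\}
=\frac{2\pi_-\pi_+}{\bar b}(b_--b_+)\sum_j\pi_j(b_--b_j)(b_j-b_+).$$
We have $\bar b\le1$ and $\pi_i\ge b_+\xi_i^2/\|Py\|^2$. For $\mu_i\le\mu_j$, we also have $b_i-b_j\ge b_+(1-b_+)(\mu_j-\mu_i)/\mu_+$. The limit is therefore at least $2b_+^6(1-b_+)^3V$.

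It remains to bound $b_+$ at $\hat\lambda$. Note that $G(\hat\lambda)\le(1-\phi)^2G(\lambda)$ for both $\lambda=0$ and $\lambda=\infty$. From $G(\hat\lambda)\ge b_+^2G(\infty)$ we get $1-b_+\ge\phi$. If $\mu_->0$, then $b_i=\lambda(1-b_i)/\mu_i$ gives $G(\hat\lambda)\ge(1-b_-)^2G(0)$. If $\mu_-=0$, then $G(\hat\lambda)\ge(\nu_-/\sum_ib_i)^2G(0)$. In either case
$$\phi\le\sum_{\mu_i>0}b_i\le\chi b_+,$$
because $b_i\le b_+\mu_+/\mu_i$. Hence $b_+^6(1-b_+)^3V\ge\kappa$.
\end{proof}

\begin{lemma}\label{div}
For every nonnegative $\zeta\in C_c^\infty(\mathbb R^n)$, $\int h^\top\nabla\zeta\,dy\ge0$.
\end{lemma}

\begin{proof}
Let $L_\pm=(P_\pm y)^\top\nabla$. This is differentiation along the orbits of the dilation $y\mapsto y+(e^s-1)P_\pm y$, and $L_-$ commutes with $L_+$. For fixed $\lambda$,
\begin{equation}\label{fixed}
L_\pm\log G=2\rho_\pm\in[0,2],\qquad L_\pm\log\sum_ib_i\xi_i^2=2\pi_\pm,\qquad L_-\pi_+=L_+\pi_- .
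\end{equation}
It follows that $\log G(\hat\lambda)$, $\log G(\lambda_*)$ and $\psi$ are uniformly Lipschitz along the orbits. Where a minimum of smooth functions is differentiable, its derivative equals that of every minimizing function. Hence $L_\pm\psi=\psi_\pm$ almost everywhere. By Lemma \ref{sign}(b), it also follows that $\hat\lambda$ is unique almost everywhere on $\{\phi>0\}$.

\emph{Smoothing.} Give $t\in[-k,k]$ the probability density proportional to $G(e^t)^{-k}$. Let $\pi_\pm^k$ be the mean of $\pi_\pm(e^t)$, and let $t_1,t_2$ be independent draws. By (\ref{fixed}) and Lemma \ref{sign}(a),
$$\kappa_k:=L_-\pi_+^k-L_+\pi_-^k=2k\{\mathrm{Cov}(\pi_-,\rho_+)-\mathrm{Cov}(\pi_+,\rho_-)\}=k\,EH(t_1,t_2)\ge0 .$$

Suppose that $\phi>0$ and that $\hat t=\log\hat\lambda$ is unique. Lemma \ref{sign}(b) gives $\log G(e^t)\le\log G(\hat\lambda)+\frac34(t-\hat t)^2$. The density of $t$ is therefore at most $\{1+o(1)\}\{3k/(4\pi)\}^{1/2}$, and its mass outside any neighborhood of $\hat t$ tends to zero. In particular, $\pi_\pm^k\to\pi_\pm(\hat\lambda)$. A density bounded by $D$ has variance at least $1/(12D^2)$. Apply this to the law of $t$ conditioned on a small neighborhood of $\hat t$, and use Lemma \ref{sign}(a) and (c). We obtain
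\begin{equation}\label{liminf}
\liminf_{k\to\infty}\kappa_k\ge\frac{2\pi}9\cdot2\kappa\ge\kappa .
\end{equation}

\emph{Integration by parts.} Let $g$ be bounded, measurable and invariant under dilation of $Py$. Differentiating the change of variables for this dilation gives
\begin{equation}\label{radial}
\int g\,(Py)^\top\nabla\zeta=-d\int g\zeta .
\end{equation}
In the same way, $\int L_\pm(\psi g)=-\nu_\pm\int\psi g$ when $g$ is bounded, compactly supported and uniformly Lipschitz along the orbits.

Let $T_\pm^k$ be $T_\pm$ with $\pi_\pm^k$ in place of $\pi_\pm$. Let $h_k$ consist of the first two terms of $h$, with the same replacement throughout. Put $\mathcal L_\pm=L_\pm+d\pi_\pm^k$. The preceding identity says that $\int T_\pm^kg=-\int\psi\,\mathcal L_\pm g$. Together with (\ref{radial}), this yields
$$\int h_k^\top\nabla\zeta=\int(T_+^k\mathcal L_-\zeta-T_-^k\mathcal L_+\zeta)
=\int\psi(\mathcal L_-\mathcal L_+-\mathcal L_+\mathcal L_-)\zeta=d\int\psi\kappa_k\zeta .$$

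Both $h_k$ and $h$ vanish where $\phi=0$. Hence $h_k\to h-\kappa\psi Py$ almost everywhere, and $\|h_k\|/\|y\|$ is uniformly bounded. Dominated convergence on the left, and Fatou's lemma with (\ref{liminf}) on the right, give
$$\int(h-\kappa\psi Py)^\top\nabla\zeta\ge d\int\kappa\psi\zeta .$$
Adding (\ref{radial}) with $g=\kappa\psi$ completes the proof.
\end{proof}

\begin{lemma}\label{spec}
For $i\le N-m$, the $i$th largest of $\mu_1,\dots,\mu_d$ is at least $c\mu_+i^{-2m}$. Consequently $\chi\le CN^{2m+1}$. For large $n$, $\tr P_\circ\ge N/2$.
\end{lemma}

\begin{proof}
Let $q_1\le\dots\le q_{N-m}$ be the positive eigenvalues of $Q_m$. A first difference matrix with $l\le N$ columns has full row rank and smallest singular value $2\sin\{\pi/(2l)\}\ge2/N$. Thus $q_1\ge(2/N)^{2m}$.

The matrix $D_m$ is the cyclic difference matrix with $m$ rows deleted, and the squared singular values of the latter are $\{2\sin(\pi l/N)\}^{2m}$, $0\le l<N$. By interlacing, $q_i\le\{\pi(m+i)/N\}^{2m}$, and at least $N/2$ of the $q_i$ are at least one when $N$ is large. By Assumption 3 and the min-max principle, the ratio of the $i$th largest $\mu$ to $\mu_+$ lies between $cq_1/q_i$ and $Cq_1/q_i$. All claims follow.
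\end{proof}

The next lemma is a standard deviation bound; compare Laurent and Massart (2000) and Bellec (2018).

\begin{lemma}\label{quad}
Let $u=Uz+w$, where $U$ and $w$ are fixed and $\|U\|\le L$. Put $v^2=E\|u\|^2$. For $x>0$, with probability at least $1-3e^{-x}$,
$$v\le\|u\|+3L\sqrt x,\qquad |z^\top u-\tr U|\le2\sqrt x\,\|u\|+8Lx .$$
\end{lemma}

\begin{proof}
Diagonalizing $(U+U^\top)/2$ gives
$$\log Ee^{s(z^\top u-\tr U)}\le\frac{s^2v^2}{1-2L|s|},\qquad 2L|s|<1 .$$
The singular value decomposition of $U$ gives $\log Ee^{-s(\|u\|^2-v^2)}\le2s^2L^2v^2$ for $s>0$. By Chernoff's bound, with the stated probability,
$$|z^\top u-\tr U|\le2v\sqrt x+2Lx,\qquad \|u\|^2\ge v^2-\sqrt{8x}\,Lv .$$
The second inequality implies $v\le\|u\|+3L\sqrt x$. Substitute this in the first.
\end{proof}

Let $\mathcal B$ be the class of maps $a(y)+(t_1P_-+t_2P_++t_3P)y$, with $a\in\mathcal A$ and $|t_i|\le1$. Let $F$ be the set of $y\in\mathcal C$ with $\hat\sigma\ge1/n$ at which some difference $u=Uy+u_0$ of two members of $\mathcal B$ violates
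\begin{equation}\label{good}
|\sigma z^\top u-\sigma^2\tr U|\le\hat s\|u\|+\hat s^2 .
\end{equation}
For integers $l$, put
$$E_l=\mathcal C\cap\{2^l\le\hat\sigma/\sigma<2^{l+1}\},\qquad r_l=2^l\sqrt\tau .$$

\begin{lemma}\label{fail}
For large $C_*$ and $n$, $\Pr(F\cap E_l)\le\exp(-cr_l^2)$ for all $l\ge-1$.
\end{lemma}

\begin{proof}
By Assumption 4, all the matrices $U$ satisfy $\|U\|\le L$ for a constant $L\ge1$. The path $\lambda\mapsto S_\lambda$ has length at most $N$, since its eigenvalues are monotone. Hence $\mathcal B$ has a net of size at most $n^C$ that approximates both matrices and offsets within $n^{-3}$.

Apply Lemma \ref{quad} to $u^\circ/\sigma$, for each difference $u^\circ$ of net points, with $x=r_l^2/(16L)$. Require also that $\|z\|\le nr_l$. The probability that any of these bounds fails is at most $3n^{2C}e^{-x}+e^{-r_l^2}$. Since $r_l^2\ge\tau/4$, this is at most $e^{-x/2}$ for large $C_*$.

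Suppose that they all hold, that $y\in E_l$, and that $\hat\sigma\ge1/n$. Then $\sigma\le\sigma r_l\le\hat s$, so each $u^\circ$ satisfies (\ref{good}) with half the right side. Every $u$ has an approximant with
$$\|u-u^\circ\|\le2n^{-3}(\|y\|+1)\le4n^{-2}\hat s,\qquad|\tr U-\tr U^\circ|\le2n^{-2}.$$
As $\sigma\|z\|\le n\hat s$, passing from $u^\circ$ to $u$ changes the two sides by $O(\hat s^2/n)$. Thus $y\notin F$.
\end{proof}

\begin{lemma}\label{near}
Let $y\in\mathcal C$, $y\neq0$, and let $\hat\sigma$ and $\hat s$ be computed at $y$. For large $n$, if $\|\tilde y-y\|\le\hat s$, then $\hat\sigma(\tilde y)/\hat\sigma\in[0.9,1.1]$ and
$$\Gamma(\tilde y)\ge n^{-C}\|P_+\tilde y\|^4/\hat\sigma^2 .$$
\end{lemma}

\begin{proof}
The first claim follows from $|\hat\sigma(\tilde y)-\hat\sigma|\le\hat\sigma\sqrt{\tau/\nu}$. Since $\tau=o(N)$, we also have
$$\|\tilde y\|\le2n^{3/4}\hat\sigma,\qquad\|(P-P_-)\tilde y\|\ge4\sqrt N\hat\sigma,\qquad\|P_\circ\tilde y\|\ge\hat\sigma .$$
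Consequently
$$(d/\nu)^2\le1+3N/\nu\le\|P\tilde y\|^2/\|P_-\tilde y\|^2\le n .$$
The lower bound says that $G(\infty)\ge G(0)$ at $\tilde y$. Choose $\lambda$ so that $w:=\sum_{\mu_i>0}b_i$ equals $1/(n\nu)$. The upper bound gives
$$\frac{G(\lambda)}{G(0)}\le\frac{1+nw^2}{(1+w/\nu)^2}=\frac1{1+w/\nu}\le\frac1{1+n^{-3}} .$$
Thus $\phi(\tilde y)\ge n^{-3}/4$. Finally,
$$V(\tilde y)\ge\frac{\|P_-\tilde y\|^2\|P_+\tilde y\|^2\|P_\circ\tilde y\|^2}{2\chi\|P\tilde y\|^6},$$
and $\chi\le n^C$ by Lemma \ref{spec}. Insert these bounds in the definition of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{curl}]
We have $|T_\pm|\le(d+16)\phi^{11}V$ and $\|P_\pm-\pi_\pm P\|\le1$. Since $d\ge3$, the matrix in braces in (\ref{h}) has norm at most $(2d+33)\phi^{11}V\le13d\phi^{11}V$. Therefore
$$\|h\|^2\le169d^2\phi^{22}V^2\|Py\|^2 .$$
By the definition of $\pi_\pm$, the vectors $(P_\pm-\pi_\pm P)y$ are orthogonal to $y-\hat\theta_0$. Lemma \ref{sign}(c) then gives
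$$h^\top(y-\hat\theta_0)=\kappa\psi\sum_ib_i\xi_i^2\ge\chi^{-7}\phi^{22}V^2\|Py\|^2 .$$
Expanding $\|y-\hat\theta_1\|^2$ proves (\ref{rss}).

For any two vectors $\delta$ and $\tilde\delta$,
\begin{equation}\label{id}
\|\delta-\theta\|^2-\|\tilde\delta-\theta\|^2=\|y-\delta\|^2-\|y-\tilde\delta\|^2+2(y-\theta)^\top(\delta-\tilde\delta).
\end{equation}
It thus suffices to show that $E(y-\theta)^\top h\le0$. Let $q(\|y-\theta\|)$ be the density of $y$, and put $\zeta(y)=\int_{\|y-\theta\|}^\infty rq(r)\,dr$. Then $\zeta\ge0$ and $\nabla\zeta=-(y-\theta)q$. Finite variance makes $\zeta$ and $(1+\|y\|)\|\nabla\zeta\|$ integrable. Since $\|h\|\le13d\|y\|$, truncation and mollification extend Lemma \ref{div} to this $\zeta$. Hence $E(y-\theta)^\top h=-\int h^\top\nabla\zeta\le0$.

Finally, take $y$ with $\xi_i^2=1+\mu_i$. By the Cauchy--Schwarz inequality, $\lambda=1$ is the only minimizer of $G$ on $[0,\infty]$, so $\phi>0$. Also $V>0$, since the $\mu_i$ take three distinct values. By continuity, $\Gamma>0$ near this point.
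\end{proof}

\begin{proof}[Proof of Theorem \ref{dom}]
By Lemma \ref{spec}, Theorem \ref{curl} applies for large $n$. It remains to show that $R(\hat\theta)-R(\hat\theta_1)\le E\Gamma/2$.

\emph{Step 1: the cost of switching.} The preceding proof gives $\|M-S_{\hat\lambda}\|\le1/(13d)$, and hence $|\tr M-\tr\hat A|\le N+1\le\nu$. Thus $u=\hat\theta_2-\hat\theta_1$ is the value at $y$ of a difference of two members of $\mathcal B$, and its matrix has trace zero. By (\ref{test}), (\ref{good}) and (\ref{id}), a switch outside $F$ does not increase the loss.

At any switch, $\|y-\hat\theta_2\|\le\|y-\hat\theta_1\|\le\|y\|$, so $\|u\|\le2n\hat\sigma$. By (\ref{id}), the loss increases by at most $4n\sigma\hat\sigma\|z\|$. Therefore
\begin{equation}\label{cost0}
R(\hat\theta)-R(\hat\theta_1)\le8n\sigma^2\sum_l2^lE[\|z\|;F\cap E_l].
\end{equation}

\emph{Step 2: very small values of $\hat\sigma/\sigma$.} Let $l_0$ be the largest integer with $2^{l_0}\le n^{-1/4}/4$. On $E_l$ with $l\le l_0$, we have $\|y\|\le\sigma\sqrt n/2$. The normal density $q$ of $y$ then satisfies
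$$\frac{q(2y)+q(-2y)}{q(y)+q(-y)}\ge e^{-3\|y\|^2/(2\sigma^2)}\ge2^{-n}.$$
Since $E_l=-E_l$ and $E_{l+1}=2E_l$, it follows that $\Pr(E_l)\le\Pr(E_{l_0})$ for $l\le l_0$. Values of $\|z\|$ on these sets differ by at most $\sqrt n$. Hence
$$\sum_{l\le l_0}2^lE[\|z\|;E_l]\le2^{l_0+1}E[\|z\|+\sqrt n;E_{l_0}].$$

Put $F_l=E_l$ for $l_0\le l\le-2$, and $F_l=F\cap E_l$ for $l\ge-1$. Discard the sets of probability zero, and write $\Pr(F_l)=\Phi(-a_l)$. The variable $\nu\hat\sigma^2/\sigma^2$ is stochastically at least a central chi-square with $\nu$ degrees of freedom. This fact and Lemma \ref{fail} give
\begin{equation}\label{al}
a_l\ge c\sqrt n\quad(l\le-2),\qquad a_l\ge cr_l\quad(l\ge-1).
\end{equation}
By Jensen's inequality,
$$E[\|z\|^2\mid F_l]\le4\log\{Ee^{\|z\|^2/4}/\Pr(F_l)\}\le C(n+a_l^2).$$
Thus (\ref{cost0}) becomes
\begin{equation}\label{cost}
R(\hat\theta)-R(\hat\theta_1)\le\sum_{l\ge l_0}Cn^2\sigma^22^l(1+a_l)\Pr(F_l).
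\end{equation}

\emph{Step 3: the gain near $F_l$.} Let $O_l$ and $O_l^*$ be the open neighborhoods of $F_l$ with radii $\sigma r_l/2$ and $\sigma r_l$. The Gaussian isoperimetric inequality (Borell (1975)) states that the $\sigma t$-neighborhood of a set of probability $\Phi(-a)$ has probability at least $\Phi(t-a)$. With $t_l=\min(r_l/2,a_l)$, it gives
$$\Pr(O_l)\ge\Phi(t_l-a_l)\ge e^{a_lt_l-t_l^2/2}\,\Phi(-a_l)\ge e^{a_lt_l/2}\Pr(F_l).$$

Let $e_+$ be a unit vector in the range of $P_+$, and put $\omega_l=\min(1,r_l)/4\ge n^{-1/4}/32$. Consider the slab $|e_+^\top y|<\sigma\omega_l$. Translate the part of $O_l$ inside the slab by $\pm2\sigma\omega_le_+$. The two images are disjoint subsets of $O_l^*$ outside the slab. The densities at the two translates of a point sum to at least $2e^{-2\omega_l^2}\ge1$ times the density at that point. The part of $O_l$ outside the slab also lies in $O_l^*$. Hence
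$$\Pr(O_l^*\cap\{\|P_+y\|\ge\sigma\omega_l\})\ge\tfrac12\Pr(O_l).$$
Since $\sigma r_l\le\hat s$ on $F_l$, Lemma \ref{near} yields
\begin{equation}\label{gain}
E[\Gamma;O_l^*]\ge n^{-C}\sigma^24^{-l}e^{a_lt_l/2}\Pr(F_l).
\end{equation}
The same lemma shows that $2^{l-1}\le\hat\sigma/\sigma<2^{l+2}$ on $O_l^*$. Each point therefore belongs to at most three of these sets.

\emph{Step 4: comparison.} There is a constant $C_1$, independent of $C_*$, such that the $l$th term of (\ref{cost}) is at most one sixth of the right side of (\ref{gain}) whenever
\begin{equation}\label{need}
e^{a_lt_l/2}\ge n^{C_1}(1+8^l)(1+a_l).
\end{equation}
For $l\ge-1$, (\ref{al}) gives $t_l\ge cr_l\ge4$ for large $n$. Then
$$a_lt_l/2\ge a_l+c\,4^lC_*\log n,$$
so (\ref{need}) holds for all these $l$ once $C_*$ is large. For $l_0\le l\le-2$, we have $t_l\ge n^{-1/4}/16$ and $a_l\ge c\sqrt n$. Then $a_lt_l/2\ge c\sqrt{a_l}$, so (\ref{need}) holds for large $n$. Summing over $l$ gives
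$$R(\hat\theta)-R(\hat\theta_1)\le\tfrac16\sum_lE[\Gamma;O_l^*]\le\tfrac12E\Gamma .$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
From here on, $C$ may depend on $C_*$. We have
$$\nu(\hat\sigma^2-\sigma^2)=\|P_-\theta\|^2+2\sigma\theta^\top P_-z+\sigma^2(\|P_-z\|^2-\nu).$$
By (\ref{reg}), Lemma \ref{spec}, and normal and chi-square tail bounds, the following hold with probability at least $1-Cn^{-8}$:
\begin{gather*}
|\hat\sigma^2-\sigma^2|\le C\sigma^2\{N^{-1}+(\log n/n)^{1/2}\},\qquad\|z\|\le2\sqrt n,\\
\|(P-P_-)z\|\le2\sqrt N,\qquad\|P_\circ y\|^2\ge\sigma^2N/4 .
\end{gather*}
By Assumption 2, for large $n$ they imply $y\in\mathcal C$, $\hat\sigma\ge\sigma/2\ge1/n$ and $N|\hat\sigma^2-\sigma^2|\le\hat s^2$. Let $\Omega$ be this event with $F$ removed. By Lemma \ref{fail}, $\Pr(\Omega^c)\le Cn^{-8}$ for large $C_*$.

Work on $\Omega$. Let $\ell(a)=\|a(y)-\theta\|$, and let $C_p(a)$ be the sum of the first two terms of (\ref{crit}). All traces in $\mathcal A$ lie in $[0,N]$. By (\ref{good}) and (\ref{id}), for $a,\tilde a\in\mathcal A$,
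\begin{equation}\label{cp}
C_p(a)-C_p(\tilde a)\ge\{\ell(a)-\hat s\}^2-\{\ell(\tilde a)+\hat s\}^2-4\hat s^2 .
\end{equation}
Since $C_p(\hat a)-C_p(\tilde a)\le6J\hat s^2$, we obtain
\begin{equation}\label{sel}
\ell(\hat a)\le\min_{a\in\mathcal A}\ell(a)+C\hat s .
\end{equation}
The trace adjustment satisfies
\begin{equation}\label{adj}
\|\hat\theta_2-\hat a(y)\|\le(N+1)\hat\sigma/\sqrt\nu=o(\sigma).
\end{equation}

Put $\ell_i=\|\hat\theta_i-\theta\|$. If (\ref{test}) fails, then (\ref{good}) and (\ref{id}) give $\ell_1^2-\ell_2^2\le4\hat s(\ell_1+\ell_2)+4\hat s^2$. Therefore
\begin{equation}\label{stay}
\ell_1\le\ell_2+6\hat s .
\end{equation}
Whether or not a switch occurs, it follows that $\|\hat\theta-\theta\|\le\min_a\ell(a)+C\sigma\sqrt{\log n}$ on $\Omega$.

For every $y$, $\|\hat\theta-\theta\|\le\|y\|+\sigma\|z\|$, and the right side has $L^4$ norm at most $C\sigma n$. By H\"older's inequality, $\Omega^c$ contributes at most $C\sigma/n$ to $R(\hat\theta)^{1/2}$. Minkowski's inequality completes the proof.
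\end{proof}

\begin{proof}[Proof of Corollary \ref{eff}]
For fixed $\lambda$, (\ref{reg}) gives
$$R(S_\lambda y)\ge\sigma^2b_+^2n^{2/3}+\sigma^2\sum_i(1-b_i)^2 .$$
If $b_+\ge n^{-1/4}$, the first term is at least $\sigma^2n^{1/6}$. Otherwise $\lambda\le2n^{-1/4}\mu_+$, and by Lemma \ref{spec} at least $\min(N-m,cn^{1/(8m)})$ of the $b_i$ are at most $1/2$. Hence $\inf_\lambda R(S_\lambda y)/(\sigma^2\log n)\to\infty$.

Apply the first inequality of Lemma \ref{quad} to $(S_\lambda y-\theta)/\sigma$ on an $n^{-3}$-net of the matrices $S_\lambda$. After removing from $\Omega$ a set of probability at most $n^{-8}$, we have
$$\|S_\lambda y-\theta\|\ge R(S_\lambda y)^{1/2}-C\sigma\sqrt{\log n}\qquad\text{for all }\lambda .$$
This proves the claim about $R(\hat\theta_0)$. Since $\|\hat\theta_1-\hat\theta_0\|\le\|y\|/(13d)\le\sigma$ on $\Omega$, it also shows that $\ell_1/\hat s\to\infty$ uniformly there.

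The constant map $\theta$ belongs to $\mathcal A$, so (\ref{sel}) and (\ref{adj}) give $\ell_2\le C\hat s$. Thus (\ref{stay}) is impossible for large $n$, and $\hat\theta=\hat\theta_2$ on $\Omega$. Taking $\tilde a=\theta$ in (\ref{cp}) gives
$$-5\hat s^2\le C_p(\hat a)-C_p(\theta)\le6\hat s^2\{j-\ind(\hat a)\},$$
so $\ind(\hat a)\le j$. Earlier models are excluded by (\ref{sel}). Hence $\hat a(y)=\hat g_j$, and (\ref{adj}) gives $\|\hat\theta-\hat g_j\|=o(\sigma)$ on $\Omega$.

As $\|\hat g_j-\theta\|\le2\sigma\|z\|$, the complement of $\Omega$ is negligible, as in the preceding proof. In the linear case, $\hat g_j$ is the projection of $y$ on a convex set that contains $\theta$ and lies in a subspace of dimension at most $k$. Thus $R(\hat g_j)\le k\sigma^2$.
\end{proof}

\noindent{\bf References}
\smallskip

{\setlength{\parindent}{0pt}
Avron, J., Herbst, I. and Simon, B. (1978). Schr\"odinger operators with magnetic fields. I. General interactions. {\it Duke Math. J.} {\bf 45}, 847--883.

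Baraud, Y., Giraud, C. and Huet, S. (2014). Estimator selection in the Gaussian setting. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 50}, 1092--1119.

Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. {\it Ann. Statist.} {\bf 46}, 30--59.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. {\it Invent. Math.} {\bf 30}, 207--216.

Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\it Ann. Math. Statist.} {\bf 42}, 855--903.

Cohen, A. (1966). All admissible linear estimates of the mean vector. {\it Ann. Math. Statist.} {\bf 37}, 458--463.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. {\it Numer. Math.} {\bf 31}, 377--403.

Dalalyan, A.S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. {\it Ann. Statist.} {\bf 40}, 2327--2355.

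de Boor, C. (2001). {\it A Practical Guide to Splines}. Springer.

Eilers, P.H.C. and Marx, B.D. (1996). Flexible smoothing with $B$-splines and penalties. {\it Statist. Sci.} {\bf 11}, 89--121.

Fan, J., Wu, Y. and Feng, Y. (2009). Local quasi-likelihood with a parametric guide. {\it Ann. Statist.} {\bf 37}, 4153--4183.

George, E.I. (1986). Minimax multiple shrinkage estimation. {\it Ann. Statist.} {\bf 14}, 188--205.

Glad, I.K. (1998). Parametrically guided non-parametric regression. {\it Scand. J. Statist.} {\bf 25}, 649--668.

Hjort, N.L. and Glad, I.K. (1995). Nonparametric density estimation with a parametric start. {\it Ann. Statist.} {\bf 23}, 882--904.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.} {\bf 28}, 1302--1338.

Leung, G. and Barron, A.R. (2006). Information theory and mixing least-squares regressions. {\it IEEE Trans. Inform. Theory} {\bf 52}, 3396--3410.

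Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. {\it Ann. Statist.} {\bf 14}, 1101--1112.

Li, K.-C. and Hwang, J.T. (1984). The data-smoothing aspect of Stein estimates. {\it Ann. Statist.} {\bf 12}, 887--897.

Li, S. and Zhang, L. (2026). Personalizing black-box models for nonparametric regression with minimax optimality. arXiv:2601.01432.

Matsuno, D. and Naito, K. (2026). Semiparametric regression with stagewise empirical risk minimization. arXiv:2611.20642.

Stein, C.M. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.} {\bf 9}, 1135--1151.

Trippe, B.L., Deshpande, S.K. and Broderick, T. (2021). Confidently comparing estimates with the c-value. arXiv:2102.09705.

Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. {\it Ann. Statist.} {\bf 13}, 1378--1402.

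Yoshida, T. and Naito, K. (2012). Semiparametric penalized spline regression. arXiv:1202.3483.

Zhou, Y. (2026). Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.
\par}

\end{document}
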